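# Provably Efficient RL with Correlated Rich Observations: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic reinforcement learning where a few latent states generate rich observations, and the irrelevant part of each observation depends on the previous observation and the agent's action. Let $K$ be the number of actions and $\rho$ the maximal correlation between consecutive observations, given the latent transition. Block MDPs are the case $\rho=0$. The learner has only a class $\mathcal F$ that contains the true state decoder. If $K\rho^2\le1$, we learn a near-optimal policy from a number of episodes polynomial in the number of latent states, $K$, the horizon $H$ and $\log|\mathcal F|$. If $K\rho^2>1$, every algorithm needs order $(K\rho^2)^{H-1}$ episodes, and our upper bound matches this up to a polynomial. For Gaussian and Bernoulli backgrounds of any dimension, the sample complexity stays polynomial for every fixed $K$ and $\rho<1$.

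## 1 Introduction

We ask how much dependence between observations a reinforcement learning (RL) agent can tolerate while still exploring efficiently. The standard model for exploration with rich observations is the block MDP of Du et al. (2019). There, each observation is drawn afresh from a distribution attached to the latent state. Later work removed their separability and reachability conditions (Misra et al., 2020; Mhammedi et al., 2023) but kept this independence.

Independence is a strong requirement. The background of an image persists between frames, and it moves when the agent moves. Without independence, a decoder is only a *bisimulation* (Givan et al., 2003). Du et al. (2019, Appendix A) point out the resulting gap: guarantees for learning bisimulations allow only a few candidate decoders, while independent emissions allow exponentially many. Much of the theory since then treats backgrounds that ignore the agent's actions (Efroni et al., 2022; Mhammedi et al., 2024).

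We let the actions affect the background and determine where exponentially large decoder classes stop being learnable. Emissions remain identically distributed given the latent state, but consecutive emissions may have correlation up to $\rho$. There are three results.

*Efficient up to a threshold:* If $K\rho^2\le1$, the sample complexity is a polynomial of fixed degree in the number of latent states, $K$, $H$, $1/\epsilon$ and $\log|\mathcal F|$. This needs no separability, reachability, determinism, emission model or simulator.

*Intractable beyond it:* If $K\rho^2>1$, the sample complexity is exponential in $H$, even with $K+1$ latent states per level.

*Efficient for natural noise:* If the background receives Gaussian or Bernoulli noise at a constant rate, the sample complexity is polynomial for every fixed $K$ and $\rho<1$.

The difficulty is that an agent using a wrong decoder reacts to the background and thereby steers it. Its data then no longer follow the emission distributions, and a controllable background can pass for a latent state. We show that each step of steering multiplies the $L^2$ norm of the observation density by at most $\rho\sqrt K$, plus a constant. The same bound holds inside tabular models that aggregate observations within latent states. This lets us use such models to choose exploration targets without ever identifying the decoder.

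The results are statistical. The algorithm searches exhaustively over decoders, and the degree of its polynomial bound is large.

## 2 Setting and Task Definition

Let $[n]=\{1,\dots,n\}$. For a function $G$ on a probability space, $\|G\|_p$ is its $L^p$ norm and $\|G\|=\|G\|_2$. For measures, $\|\cdot\|_1$ is the $L^1$ distance, which is twice the total variation distance.

### 2.1 Correlated Block Markov Decision Process

There are $K\ge2$ actions and $H$ levels. Level $h$ has a set $\mathcal S_h$ of at most $M$ latent states and a standard Borel context space $\mathcal X_h$. Each state $s$ has an emission distribution $q_s$. An episode starts with $s_1\sim p_1$ and $x_1\sim q_{s_1}$. After the agent sees $x_h$ and takes action $a_h$, the environment draws
$$s_{h+1}\sim p(\cdot\mid s_h,a_h),\qquad x_{h+1}\sim q(\cdot\mid x_h,a_h,s_{h+1}).$$
All these distributions are unknown, and the latent states are hidden.

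**Assumption 2.1 (Block structure).** Each $\mathcal X_h$ is partitioned into blocks $\mathcal X_s$, $s\in\mathcal S_h$. Both $q_s$ and $q(\cdot\mid x,a,s)$ are supported on $\mathcal X_s$.

The *maximal correlation* of a pair $(x,x')$ is the supremum of $\mathrm{Corr}(u(x),v(x'))$ over square-integrable $u,v$. It is zero if either variable is constant.

**Assumption 2.2 ($\rho$-Correlated emissions).** Suppose $p(s'\mid s,a)>0$. Draw $x\sim q_s$ and $x'\sim q(\cdot\mid x,a,s')$. Then

1. $x'$ has distribution $q_{s'}$, and
2. the maximal correlation of $(x,x')$ is at most $\rho\in[0,1]$.

We call such an environment a *$\rho$-correlated BMDP*. The case $\rho=0$ is exactly the block MDP.

For an example, let $x$ be any injective encoding of $(s,z)$, where $z$ is a standard Gaussian vector in $\mathbb R^d$ that evolves as
$$z'=\rho\,\Gamma_{s,a,s'}(z)+\sqrt{1-\rho^2}\,\mathcal N(0,I).\tag{1}$$
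Here $\Gamma_{s,a,s'}$ is any map that preserves Gaussian measure, such as a rotation or a shift of pixels. For fixed $\rho>0$ and large $d$, the law of $z'$ given $z$ is almost singular to its marginal. So a small $\rho$ does not make the environment close to a block MDP in total variation.

Part 1 cannot simply be dropped. A context that records all past actions is constant given the latent and action history, so it has no conditional correlation. Yet it can hide a combination lock that takes $K^{\Omega(H)}$ episodes to open (Krishnamurthy et al., 2016).

### 2.2 Solution Concept: Near-Optimal Policy and Policy Cover

The reward at step $h$ lies in $[0,R_h]$, where $\sum_hR_h\le1$. Its joint law with $x_{h+1}$ depends only on $(x_h,a_h)$, and its mean is $r(x_h,a_h)$. A policy maps contexts to actions, and $V(\pi)$ is its expected total reward.

A *latent policy* depends on the context only through the latent state. Let $V^*$ be the best value of a latent policy. If $r(x,a)$ depends on $x$ only through the latent state, then $V^*$ is the optimal value over all policies. Let $\mu(s)$ be the largest probability with which a policy reaches $s$.

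**Definition 2.1.** A policy $\hat\pi$ is *$\epsilon$-optimal* if $V(\hat\pi)\ge V^*-\epsilon$. A finite set $\Pi$ of policies is an *$(\epsilon,\beta)$-cover* if its uniform mixture reaches every state having $\mu(s)\ge\epsilon$ with probability at least $\beta$.

This cover is weaker than the additive cover of Du et al. (2019). It requires only that reachable states be visited often enough to collect data.

## 3 Density Approach

### 3.1 Decoders and Function Approximation

The learner has a finite class $\mathcal F$ of maps from contexts to $[M]$. We label the states of each level by elements of $[M]$.

**Assumption 3.1 (Realizability).** Some $f^*\in\mathcal F$ satisfies $f^*(x)=s$ for all $s$ and all $x\in\mathcal X_s$.

A *cell* at level $h$ is a set $\{x\in\mathcal X_h:f(x)=u\}$ with $f\in\mathcal F$ and $u\in[M]$. There are at most $M|\mathcal F|$ cells per level, and every block is a cell. Our algorithm enforces its conditions on all cells, so they hold in particular on the unknown blocks.

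### 3.2 Backward Operators and the Threshold

For the pair $(x,x')$ in Assumption 2.2, define the *backward operator*
$$(T_{s,a,s'}G)(x')=\mathbb E[G(x)\mid x'].$$
If a context has density $G$ relative to $q_s$, its successor has density $T_{s,a,s'}G$ relative to $q_{s'}$. The operator preserves constants and means. The correlation bound says that
$$\|T_{s,a,s'}G-\mathbb EG\|\le\rho\,\|G-\mathbb EG\|.\tag{2}$$

We also need densities for processes that cannot be executed. A *resampled process* starts like an episode and does the following on arriving at a context $x\in\mathcal X_s$ at level $h$:

- It may stop, depending on $x$.
- For a fixed finite partition of $\mathcal X_h$ that refines the blocks, it may replace $x$ by a fresh draw from $q_s$ conditioned on the part containing $x$.
- It chooses an action from the current context, possibly at random, and takes a step in the true environment.

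An ordinary policy is the case with no stopping and no replacement.

Assumption 2.2 remains true when $\rho$ is increased. Except in Section 4.1 and Appendix D, we therefore take $\rho\ge K^{-1/2}$ and set
$$B=H\,(K\rho^2)^{H/2}.$$
In particular, $B=H$ for every environment at or below the threshold.

**Theorem 3.1 (Density growth).** For a resampled process, let $D_s$ be the density, relative to $q_s$, of the subprobability law of the context on arrival in $\mathcal X_s$. Then $\sum_{s\in\mathcal S_h}\|D_s\|\le B$ for every $h$.

By convexity, the bound also holds for mixtures of policies. By Cauchy–Schwarz, the probability of arriving in a set $E\subseteq\mathcal X_s$ is at most $\|D_s\|\sqrt{q_s(E)}$. Thus no such process can concentrate on a very small part of a block.

## 4 Algorithm for Correlated BMDPs

The algorithm grows a set of policies in rounds. It collects data in batches of $n$ episodes. All parameters are set in Appendix C.1.

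> **Algorithm 1 (Mix, Aggregate, Search)**
>
> Let $\Pi$ contain one arbitrary policy. Repeat for at most $J$ rounds:
>
> 1. Execute the uniform mixture of $\Pi$ for one batch. Call a cell *rare* if at most a fraction $\beta$ of the episodes visit it.
> 2. Build a sampler for each level (mixing step).
> 3. Find a target $U$ of largest score (aggregation step).
> 4. If its score is below $\epsilon/4$, return $\Pi$ and $\mathrm{Search}(r)$.
> 5. Otherwise add $\mathrm{Search}(r_U)$ to $\Pi$, where $r_U(x,a)=\mathbf 1\{x\in U\}/H$.

**(1) Mixing step: recover the emission distributions.** If $\ell\le t$, the sampler for level $\ell$ takes uniform actions from the start. Otherwise it follows the mixture of $\Pi$ to level $\ell_0=\ell-t$ and then takes $t$ uniform actions.

Uniform actions remove the bias that the policies put on the background. But seldom-visited states at level $\ell_0$ can have very large bias, and they can supply most of the visits to some later state. We therefore discard episodes with $x_{\ell_0}$ in a set $W$.

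For cells $g$ at level $\ell_0$ and $g'$ at level $\ell$, let
$$P_W(g,g')=\mathbb P(x_{\ell_0}\in g\setminus W,\ x_\ell\in g').$$
Write $P_W(g)=P_W(g,\mathcal X_\ell)$ and $P_W(g')=P_W(\mathcal X_{\ell_0},g')$. Hats denote estimates from one batch. We take $W$ to be any union of at most $k'$ cells such that $\hat{\mathbb P}(x_{\ell_0}\in W)\le3\beta/16$ and, for all $g,g'$,
$$\hat P_W(g)\le2\beta_2\quad\Longrightarrow\quad\hat P_W(g,g')\le3\zeta\hat P_W(g')+3\xi.\tag{3}$$
If there is none, we take $W=\emptyset$. Let $\nu_\ell$ be the subprobability law of $x_\ell$ on the episodes that are kept.

**(2) Aggregation step: choose a target.** A *target* is a set $U=\bigcup_hU_h$, where $U_h$ is a union of at most $k$ rare cells at level $h$. A rare cell may be an unexplored state or merely an unusual background. We test whether it can be reached in aggregated models.

For each $\ell<H$, collect a batch that runs the level-$\ell$ sampler and then takes one uniform action. Given $U$ and $f,f'\in\mathcal F$, form a tabular MDP whose level-$h$ states are $U_h$ and the *pieces*
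$$c=\{x\in\mathcal X_h\setminus U_h:\ f(x)=u,\ f'(x)=u'\}.$$
This piece is *dead* if the cell $\{f'=u'\}$ is rare. The MDP stops with success on entering $U$, and with failure on entering a dead piece.

The initial law is estimated from the batch in line 1. Transitions are empirical conditional frequencies among the kept episodes. A state-action pair with no data leads to failure. Define
$$\mathrm{score}(U)=\max_{f\in\mathcal F}\ \min_{f'\in\mathcal F}\ \bigl(\text{optimal success probability in this MDP}\bigr).$$
Taking $f=f^*$ will show that unexplored states are not missed. Taking $f'=f^*$ will show that a target with a high score is reachable.

**(3) Search step: reach the target.** The optimal tabular policy may fail in the real environment, so we do not use it. Instead, $\mathrm{Search}$ builds $\hat\pi_H,\dots,\hat\pi_1$ in that order.

At level $\ell$ it collects a batch that runs the sampler, takes a uniform action, and then follows $\hat\pi_{\ell+1},\dots,\hat\pi_H$. Let $Y_i$ be the reward of episode $i$ from step $\ell$ onward. For a map $\psi$ from $\mathcal X_\ell$ to actions, set
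$$\hat v(\psi)=\frac Kn\sum_{i\text{ kept}}\mathbf 1\{a^i_\ell=\psi(x^i_\ell)\}\,Y_i .$$
Let $\psi[g,a]$ play $a$ on the cell $g$ and agree with $\psi$ elsewhere. Start from a constant $\psi$. While some $\psi[g,a]$ increases $\hat v$ by more than $\alpha/2$, replace $\psi$ by it. The final map is $\hat\pi_\ell$.

To state what the three steps achieve, call a state *rare* if its block is rare and *frequent* otherwise. We use the following quantities, each a maximum over latent policies:

- $\mathrm{esc}$ is the largest probability of visiting a rare state.
- $\mu^+(s)$ is the largest probability of reaching $s$ with all earlier states frequent.
- $V^+(r)$ is the largest expected reward collected at steps whose earlier states are all frequent.

For $s\in\mathcal S_\ell$, write $\nu(s)=\nu_\ell(\mathcal X_s)$ and $e_s=\|\nu_\ell(\cdot\mid\mathcal X_s)-q_s\|_1$, with $e_s=0$ if $\nu(s)=0$.

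**Claim 4.1.** In each round, with probability at least $1-\delta/J$ given the past, the following hold.

(a) Under the mixture of $\Pi$, rare cells have probability at most $2\beta$, and frequent states have probability at least $\beta/2$.

(b) For every level $\ell$, we have $\mu^+(s)\le C\nu(s)$ for all $s\in\mathcal S_\ell$, and $\sum_{s\in\mathcal S_\ell}\mu^+(s)e_s\le\eta$.

(c) Some target has score at least $\mathrm{esc}-3\epsilon/16$. Every target with score at least $\epsilon/4$ satisfies $V^+(r_U)\ge2\kappa$.

(d) For the reward $r'$ on which it is called, $\mathrm{Search}$ returns a policy of value at least $V^+(r')-\kappa$.

These properties give the main upper bound.

**Theorem 4.1 (Sample complexity of Algorithm 1).** Let $\epsilon,\delta\in(0,1/2]$. Under Assumptions 2.1, 2.2 and 3.1, Algorithm 1 uses at most
$$\left(\frac{MKH\,\max\{1,K\rho^2\}^{H}}{\epsilon}\right)^{c_0}\log\frac{|\mathcal F|}{\delta}$$
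episodes, where $c_0$ is an absolute constant. With probability at least $1-\delta$, it returns an $\epsilon$-optimal policy and an $(\epsilon,\beta/2)$-cover of size at most $J$. Both $J$ and $1/\beta$ are polynomial in $M,H,B$ and $1/\epsilon$.

The constant $c_0$ from our proof is in the hundreds. It does not grow as $K\rho^2$ approaches $1$, and the critical case $K\rho^2=1$ is included.

### 4.1 Gaussian and Bernoulli Backgrounds

Common noise processes satisfy a stronger inequality than (2).

**Assumption 4.1 (Hypercontractivity).** Assumption 2.2 holds with $\rho\in(0,1)$, and every backward operator satisfies $\|TG\|_p\le\|G\|_{1+\rho^2(p-1)}$ for all $p\in(1,2]$.

This holds for (1) in every dimension. It also holds for a uniform background in $\{0,1\}^d$ that undergoes any permutation $\Gamma_{s,a,s'}$ of $\{0,1\}^d$, after which each bit is independently redrawn with probability $1-\rho$.

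In both cases, the backward operator is a conditional expectation followed by the standard noise operator. The first contracts every $L^p$ norm. The second satisfies (2) and the inequality in Assumption 4.1 (Bonami, 1970; Nelson, 1973).

**Theorem 4.2 (Hypercontractive emissions).** Under Assumptions 2.1, 3.1 and 4.1, Algorithm 1 with the parameters of Appendix D has the guarantees of Theorem 4.1 using at most
$$c(K,\rho)\,(MH/\epsilon)^{O(1+\log K/\log(1/\rho))}\,\log(|\mathcal F|/\delta)$$
episodes, where $c(K,\rho)$ depends only on $K$ and $\rho$.

## 5 Lower Bound

We now show that the threshold in Theorem 4.1 cannot be moved.

**The environments.** Suppose $K\rho^2>1$, and put $w_h=(K\rho^2)^{-(h-1)}$. A *lock* is either *off*, or *on* with a key in $[K]$. It starts on, with a uniform key.

If a lock is on at level $h$ and the action equals its key, it is on at level $h+1$. In every other case, it is on at level $h+1$ with probability
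$$u_h=\frac{w_{h+1}-w_h/K}{1-w_h/K}.$$
Whenever a lock is on, it has a fresh uniform key.

The context lists the states of $N=\lceil4/w_H^2\rceil$ locks, which move independently given the action. In environment $j$, the latent state is the state of lock $j$. The only reward is $1$ at step $H$ if that lock is on. The class $\mathcal F$ consists of the $N$ coordinate projections.

**Theorem 5.1 (Lower bound).** Let $K\ge2$, $\rho\le1$ and $K\rho^2>1$. These environments are $\rho$-correlated BMDPs that satisfy Assumption 3.1, with $M=K+1$ and $\log|\mathcal F|=O(H\log K)$. Any algorithm that finds a $\frac12$-optimal policy with probability at least $\frac12$ in each of them needs at least
$$\tfrac14(K\rho^2)^{H-1}-2$$
episodes.

Together, Theorems 4.1 and 5.1 also locate the critical window.

**Corollary 5.1.** Fix $K$, and let $\rho$ depend on $H$. The class of $\rho$-correlated BMDPs is learnable with $\mathrm{poly}(M,H,1/\epsilon,\log(|\mathcal F|/\delta))$ episodes if and only if
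$$K\rho^2\le1+O\!\left(\frac{\log H}{H}\right).$$

**Summary.** The boundary between polynomial and exponential sample complexity is $K\rho^2=1$. We have not determined the exact constant in the exponent above the threshold. We also do not know whether an oracle-efficient algorithm exists below it.

## References

- Bagnell, Kakade, Ng, Schneider. Policy search by dynamic programming. NeurIPS, 2003.
- Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.
- Du, Krishnamurthy, Jiang, Agarwal, Dudík, Langford. Provably efficient RL with rich observations via latent state decoding. ICML, 2019.
- Efroni, Misra, Krishnamurthy, Agarwal, Langford. Provably filtering exogenous distractors using multistep inverse dynamics. ICLR, 2022.
- Givan, Dean, Greig. Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence*, 2003.
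- Globus-Harris, Kearns, Roth. An algorithmic framework for bias bounties. FAccT, 2022.
- Golowich, Moitra, Rohatgi. Exploration is harder than prediction. arXiv:2404.03774, 2024.
- Jia, Rakhlin, Sekhari, Wei. Offline reinforcement learning: role of state aggregation and trajectory data. arXiv:2403.17091, 2024.
- Jiang, Krishnamurthy, Agarwal, Langford, Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
- Jiang, Kulesza, Singh. Abstraction selection in model-based reinforcement learning. ICML, 2015.
- Kearns, Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- Kesten, Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 1966.
- Krishnamurthy, Agarwal, Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.
- Mhammedi, Foster, Rakhlin. Representation learning with multi-step inverse kinematics. ICML, 2023.
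- Mhammedi, Foster, Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.
- Misra, Henaff, Krishnamurthy, Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. ICML, 2020.
- Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- Ortner, Maillard, Ryabko. Selecting near-optimal approximate state representations in reinforcement learning. ALT, 2014.
- Tosh, Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. ICML, 2022.
- Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 1975.
- Xie, Foster, Bai, Jiang, Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
- Xie, Jiang. Batch value-function approximation with only realizability. ICML, 2021.

## A Comparison with Related Frameworks

**Block MDPs and abstractions.** The guarantees for block MDPs in Jiang et al. (2017), Du et al. (2019), Misra et al. (2020) and Mhammedi et al. (2023) use the fact that the context transition operator factors through the latent state. They give much better polynomials at $\rho=0$, and the last three are oracle-efficient. For any $\rho>0$, the operator can have infinite rank, as in (1). Abstraction selection (Ortner et al., 2014; Jiang et al., 2015) allows dependent observations, but does not give exploration guarantees logarithmic in the number of candidates. We know of no earlier such guarantee for action-dependent backgrounds with a fixed $\rho>0$.

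**Exogenous noise.** An exogenous block MDP satisfies Assumption 2.2, with $\rho$ the maximal correlation of its exogenous chain. Efroni et al. (2022) learn these models when the latent dynamics are nearly deterministic. Xie et al. (2023) assume Bellman completeness, and Mhammedi et al. (2024) assume a local simulator. Those results allow $\rho=1$, but rely on the agent being unable to steer the background. Theorem 5.1 shows what steering can cost.

**Sources of the techniques.** Several ingredients come from earlier work.

- Comparing two hypotheses on their joint partition is due to Xie and Jiang (2021). Jia et al. (2024) showed that coverage in the aggregated model governs offline evaluation. Theorem 3.1 bounds a quantity of that kind. Both papers assume that exploratory data are given.
- The search step combines policy search by dynamic programming (Bagnell et al., 2003) with the decision-list method for multi-group learning (Tosh and Hsu, 2022; Globus-Harris et al., 2022).
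- The split into frequent and rare states follows Kearns and Singh (2002).
- A lock that advances when the action matches a fresh random key appears in Golowich et al. (2024). Ours also turns on spontaneously, at a rate that fixes its correlation.

The condition $K\rho^2=1$ has the form of the Kesten–Stigum (1966) bound for a signal on a $K$-ary tree. Here the branching comes from the choice of action. We use no result about trees.

## B Proof of Theorem 3.1

Let $N_h=\sum_{s\in\mathcal S_h}\|D_s\|$. At level 1, $D_s$ is the constant $p_1(s)$, so $N_1=1$.

Stopping multiplies $D_s$ by a function with values in $[0,1]$. Resampling replaces it by a conditional expectation under $q_s$. Neither operation increases its mean or its norm. Call the result $\tilde D_s$, and let $G_{s,a}(x)=\tilde D_s(x)\pi(a\mid x)$, where $\pi$ is the action rule. Since $\sum_a\pi(a\mid x)^2\le1$, Cauchy–Schwarz gives
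$$\sum_a\|G_{s,a}\|\le\sqrt K\Bigl(\sum_a\|G_{s,a}\|^2\Bigr)^{1/2}\le\sqrt K\,\|D_s\|.\tag{4}$$

The densities at the next level are
$$D_{s'}=\sum_{s,a}p(s'\mid s,a)\,T_{s,a,s'}G_{s,a}.$$
By (2), $\|TG\|\le\mathbb EG+\rho\|G\|$ for $G\ge0$. Also $\sum_{s,a}\mathbb EG_{s,a}\le1$. Hence $N_{h+1}\le1+\rho\sqrt K\,N_h$, and
$$N_h\le\sum_{j=0}^{h-1}(\rho\sqrt K)^j\le B.\qquad\square$$

## C Proof of Theorem 4.1 and Claim 4.1

We first set the parameters and deduce the theorem from the claim. We then prove the parts of the claim in turn.

### C.1 Parameters and concentration

The outer loop uses
$$\sigma=\Bigl(\frac{\epsilon}{16MHB}\Bigr)^2,\qquad k=\Bigl\lceil\frac{2M}\sigma\Bigr\rceil,\qquad\kappa=\frac1{2HB^2}\Bigl(\frac\epsilon{8MH}\Bigr)^3,$$
$$J=\Bigl\lfloor\frac{8MHB^2}{\kappa^2}\Bigr\rfloor+1,\qquad\beta=\frac{\kappa^3}{32MB^2kJ},\qquad\eta=\frac{\sigma\kappa}{4H}.$$
The mixing step uses
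$$\beta_1=\frac\beta{16M},\quad\zeta=\frac{\eta\beta}{500M^3B^2},\quad b=\frac{\zeta\beta_1}B,\quad\beta_2=\frac{\beta_1b^2}{3B^2},\quad k'=M+\Bigl\lceil\frac{B^2}{b^2}\Bigr\rceil.$$
Let $t$ be the least integer in $[H]$ with $\rho^t\le\eta\beta_2/(2MB)$, or $t=H$ if there is none. Finally, set
$$\xi=6M\zeta\rho^{2t},\qquad C=\frac{4K^t}\beta,\qquad\alpha=\frac\eta{MC},\qquad\omega=\min\Bigl\{\beta_2,\ \xi,\ \frac\alpha{4M^2}\Bigr\}.$$

By the choice of $t$, and because $K\rho^2\ge1$,
$$\rho^t\ge\frac{\eta\beta_2}{2MB\sqrt K}\qquad\text{and}\qquad K^t\rho^{2t}\le B^2.\tag{5}$$
So $K^t$, all the parameters, and their reciprocals are bounded by polynomials of fixed degree in $M,K,H,B,1/\epsilon$.

A round has at most $3H+1$ batches. Given the earlier batches, the episodes of a batch are i.i.d. Every estimate averages a $[0,K]$-valued statistic from a family that is fixed before the batch is drawn. For targets, we take this family to include all unions of at most $k$ cells.

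Since $\hat v\in[0,K]$, the search step makes at most $2K/\alpha$ replacements per level. Each statistic is therefore described by $L=O(k+k'+K/\alpha)$ cells and actions. By Hoeffding's inequality and a union bound, a batch size
$$n=O\Bigl(\frac{K^2}{\omega^2}\Bigl(L\log(MK|\mathcal F|)+\log\frac{HJ}\delta\Bigr)\Bigr)$$
makes all estimates in a round accurate to within $\omega$, with probability at least $1-\delta/J$. We work on this event. Part (a) of the claim follows because $\omega\le\beta/16$.

### C.2 Proof of Theorem 4.1 from Claim 4.1

The algorithm uses at most $J(3H+1)n$ episodes, which has the stated form. With probability at least $1-\delta$, the claim holds in every round.

**Termination.** Let $m_h=\sum_{s\in\mathcal S_h}q_s$, a measure of mass at most $M$. Let $D^\pi$ be the density of $x_h$ under $\pi$ relative to $m_h$. By Theorem 3.1, $\int(D^\pi)^2dm_h\le B^2$. Put $\lambda=\kappa/(2M)$ and
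$$A_h=\{x\in\mathcal X_h:\ D^\pi(x)\ge\lambda\text{ for some }\pi\in\Pi\}.$$

Suppose a round adds a policy $\pi'$ for the target $U$. By (c) and (d), its value for $r_U$ is at least $\kappa$. So $\mathbb P^{\pi'}(x_h\in U_h)\ge\kappa$ for some $h$. The set $E=U_h\cap\{D^{\pi'}\ge\lambda\}$ then has probability at least $\kappa-\lambda M=\kappa/2$ under $\pi'$. Cauchy–Schwarz gives $m_h(E)\ge\kappa^2/(4B^2)$.

Before $\pi'$ is added, Markov's inequality and (a) give
$$m_h(U_h\cap A_h)\le\frac1\lambda\sum_{\pi\in\Pi}\mathbb P^\pi(x_h\in U_h)\le\frac{2Jk\beta}\lambda=\frac{\kappa^2}{8B^2}.$$
Adding $\pi'$ therefore increases $\sum_hm_h(A_h)$ by at least $\kappa^2/(8B^2)$. This sum is at most $MH$. Hence fewer than $J$ rounds add a policy, and the algorithm returns.

**Correctness.** In the last round, every score is below $\epsilon/4$, so (c) gives $\mathrm{esc}<\epsilon/2$. Every state with $\mu(s)\ge\epsilon$ is then frequent, and (a) gives the cover. Total reward is at most 1, so $V^+(r)\ge V^*-\mathrm{esc}$. By (d), the returned policy has value at least $V^*-\epsilon/2-\kappa\ge V^*-\epsilon$. $\square$

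### C.3 Establishing part (b): the mixing step

If $\ell\le t$, the actions are independent of the contexts. Then $e_s=0$ by part 1 of Assumption 2.2, and $\mu^+(s)\le K^{\ell-1}\nu(s)\le C\nu(s)$.

Now let $\ell>t$. Then $t<H$, so $\tau:=\rho^t\le\eta\beta_2/(2MB)$.

Below, $s_0$ ranges over $\mathcal S_{\ell_0}$, and $D_{s_0}$ is the density produced by the mixture of $\Pi$. Let $P(s\mid s_0)$ be the $t$-step latent transition probability under uniform actions.

Given $s_0$, the latent states and actions of these $t$ steps are independent of $x_{\ell_0}$. So a density $G$ on $\mathcal X_{s_0}$ contributes the density $P(s\mid s_0)\,\bar TG$ on $\mathcal X_s$. Here $\bar T=\bar T_{s_0,s}$ is a convex combination of products of $t$ backward operators. By (2),
$$\|\bar TG-\mathbb EG\|\le\tau\|G\|.\tag{6}$$

**Lemma C.1.** Some union $W$ of at most $k'$ cells satisfies $\mathbb P(x_{\ell_0}\in W)\le\beta/8$ and, for all cells $g,g'$,
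$$P_W(g)\le3\beta_2\quad\Longrightarrow\quad P_W(g,g')\le3\zeta P_W(g')+\xi.$$

*Proof.* Start from $W=\emptyset$, and apply either of the following rules until neither applies.

1. If a block $\mathcal X_{s_0}\not\subseteq W$ has $P_W(\mathcal X_{s_0})<\beta_1$, add it to $W$.
2. If a cell $g$ has $P_W(g)\le3\beta_2$ and $\|D_{s_0}\mathbf 1_{g\setminus W}\|>b$ for some $s_0$, add it to $W$.

Rule 1 applies at most $M$ times. Rule 2 increases $\sum_{s_0}\|D_{s_0}\mathbf 1_W\|^2$ by more than $b^2$. This sum is at most $B^2$, so rule 2 applies at most $B^2/b^2$ times. The mass removed is at most
$$M\beta_1+3\beta_2B^2/b^2=(M+1)\beta_1\le\beta/8.$$

Fix $g$ with $P_W(g)\le3\beta_2$, a cell $g'$, and states $s_0,s$ with $\mathcal X_{s_0}\not\subseteq W$ and $P(s\mid s_0)>0$. Put
$$G=D_{s_0}\mathbf 1_{W^c},\qquad d=\mathbb EG,\qquad z=\sqrt{q_s(g')}.$$
Since neither rule applies, $d\ge\beta_1$ and $\|G\mathbf 1_g\|\le b$. By (6) and Cauchy–Schwarz,
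$$I:=\int_{g'}\bar T(G\mathbf 1_g)\,dq_s\le3\beta_2z^2+\tau bz,\qquad I':=\int_{g'}\bar TG\,dq_s\ge dz^2-\tau Bz.$$

If $z\ge2\tau B/d$, then $I'\ge dz^2/2$ and $\tau bz\le bdz^2/(2B)$. Therefore
$$I\le\Bigl(\frac{6\beta_2}d+\frac bB\Bigr)I'\le3\zeta I'.$$
If $z<2\tau B/d$, then
$$I\le\tau^2\Bigl(\frac{12\beta_2B^2}{d^2}+\frac{2bB}d\Bigr)\le6\zeta\tau^2.$$
As $I'\ge0$, both cases give $I\le3\zeta I'+6\zeta\tau^2$. Multiply by $P(s\mid s_0)$ and sum over $s_0$ and $s$. These weights sum to at most $M$, which proves the lemma. $\square$

All estimates are accurate to within $\omega\le\min\{\beta_2,\xi,\beta/16\}$. So the set in Lemma C.1 passes the empirical test (3) and the condition on its mass. Conversely, the set $W$ chosen by the algorithm satisfies $\mathbb P(x_{\ell_0}\in W)\le\beta/4$ and
$$P_W(g)\le\beta_2\quad\Longrightarrow\quad P_W(g,g')\le3\zeta P_W(g')+5\xi.\tag{7}$$

**Coverage.** A frequent state $s_0$ keeps mass at least $\beta/2-\beta/4=\beta/4$. A latent policy moves from $s_0$ to $s$ with probability at most $K^tP(s\mid s_0)$. Hence
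$$\mu^+(s)\le K^t\sum_{s_0\text{ frequent}}P(s\mid s_0)\le\frac{4K^t}\beta\,\nu(s)=C\nu(s).$$

**Accuracy.** Split the restriction of $\nu_\ell$ to $\mathcal X_s$ according to $s_0$. The part from $s_0$ has mass $P_W(\mathcal X_{s_0},\mathcal X_s)$. We bound its $L^1$ distance from the multiple of $q_s$ with the same mass.

- If $P_W(\mathcal X_{s_0})>\beta_2$, then (6) bounds the distance by $P(s\mid s_0)\tau B$. This is at most $\tau B/\beta_2$ times the mass.
- Otherwise the distance is at most twice the mass. By (7) with $g=\mathcal X_{s_0}$ and $g'=\mathcal X_s$, this is at most $6\zeta\nu(s)+10\xi$.

Summing over $s_0$ gives
$$\nu(s)e_s\le\Bigl(\frac{\tau B}{\beta_2}+6M\zeta\Bigr)\nu(s)+10M\xi.$$
Now use $\mu^+(s)\le\min\{1,C\nu(s)\}$, and $C\tau^2\le4B^2/\beta$ from (5):
$$\sum_s\mu^+(s)e_s\le\frac{M\tau B}{\beta_2}+6M^2\zeta+10M^2C\xi\le\frac\eta2+\frac{246M^3B^2\zeta}\beta\le\eta.\qquad\square$$

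Since $MC\alpha=\eta$, part (b) implies the following bound, which we use twice:
$$\sum_{s\in\mathcal S_\ell:\ \nu(s)>0}\mu^+(s)\Bigl(e_s+\frac\alpha{\nu(s)}\Bigr)\le2\eta.\tag{8}$$
States with $\nu(s)=0$ have $\mu^+(s)=0$ and play no role below.

### C.4 Establishing part (c): the aggregation step

Suppose $f^*\in\{f,f'\}$. Then every piece lies in a block, and a block contains at most $M$ pieces.

Define the *ideal* tabular MDP with the same states and stopping rules as the empirical one, and with the true initial law. From a piece $c\subseteq\mathcal X_s$, it draws $x\sim q_s(\cdot\mid c)$ and takes a true step. Pieces with $q_s(c)=0$ are almost surely never entered.

Under any tabular policy, the ideal MDP is a resampled process, so Theorem 3.1 applies. Call a piece $c\subseteq\mathcal X_s$ *small* if $q_s(c)<\sigma$. The expected number of visits to small pieces is at most
$$\sum_h\sum_{s\in\mathcal S_h}M\|D_s\|\sqrt\sigma\le HMB\sqrt\sigma=\epsilon/16.\tag{9}$$

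**Lemma C.2.** Suppose $f^*\in\{f,f'\}$, and every nonempty piece that is not dead lies in a frequent block. For every tabular policy:

1. the ideal process arrives in $\mathcal X_s$ with probability at most $\mu^+(s)$;
2. the ideal and empirical success probabilities differ by at most $\epsilon/8$.

*Proof.* The latent state of the ideal process moves according to $p$, and the process continues only from frequent states. By dynamic programming in the latent MDP, no rule for choosing actions reaches $s$ in this way with probability above $\mu^+(s)$. This proves the first statement.

For the second, couple the two tabular MDPs until their first disagreement. Their success probabilities differ by at most the total variation between the initial laws, plus the expected sum of the one-step total variation errors along the ideal process. The initial laws contribute at most $\alpha$. By (9), small pieces contribute at most $\epsilon/16$.

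Consider an action $a$ and a piece $c\subseteq\mathcal X_s$ with $q_s(c)\ge\sigma$ and $\nu(s)>0$. For each next tabular state $o$, let
$$y(o)=\int_c\mathbb P(o\mid x,a)\,dq_s(x),$$
$$\hat y(o)=\frac{K}{n\,\nu(s)}\,\#\{\text{kept episodes showing }(c,a,o)\}.$$
The ideal and empirical transition laws are the normalizations of $y$ and $\hat y$. There are at most $M^2+1$ values of $o$, so
$$\|\hat y-y\|_1\le e_s+\alpha/\nu(s),\qquad\|y\|_1=q_s(c)\ge\sigma.$$
The total variation between the normalizations is at most $\|\hat y-y\|_1/\|y\|_1$. If $\hat y=0$, this bound equals 1 and so remains valid.

By the first statement and (8), these pieces contribute at most $2\eta/\sigma$ per level. The total is at most $\alpha+\epsilon/16+2H\eta/\sigma\le\epsilon/8$. $\square$

**Some target has a large score.** Start with $U_h$ equal to the union of the rare blocks at level $h$. While some rare cell $g$ has $m_h(g\setminus U_h)\ge\sigma$, add it to $U_h$. This uses at most $M+M/\sigma\le k$ cells, so $U$ is a target.

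Take $f=f^*$ and any $f'$. Every nonempty piece lies in a frequent block, so Lemma C.2 applies. Every dead piece is small, by the construction of $U$.

Run the latent policy attaining $\mathrm{esc}$ in the ideal MDP. It is a tabular policy because $f=f^*$. Continue its latent chain after the process stops, so that this chain has its usual law. If the chain visits a rare state, then by that time the process has either succeeded or entered a dead piece.

By (9), the ideal success probability is at least $\mathrm{esc}-\epsilon/16$. By Lemma C.2, the empirical one is at least $\mathrm{esc}-3\epsilon/16$. This holds for every $f'$, so the same lower bound holds for $\mathrm{score}(U)$.

**A large score implies reachability.** Suppose $\mathrm{score}(U)\ge\epsilon/4$. Take a maximizing $f$, and take $f'=f^*$. Pieces that are not dead lie in frequent blocks, so Lemma C.2 applies. Some policy therefore has ideal success probability at least $\epsilon/8$.

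Hence, for some $h$ and $s\in\mathcal S_h$, the ideal process arrives in $U_h\cap\mathcal X_s$ with probability at least $\epsilon_1:=\epsilon/(8MH)$. Lemma C.2 gives $\mu^+(s)\ge\epsilon_1$. Theorem 3.1 gives $q_s(U_h)\ge\epsilon_1^2/B^2$.

Under a latent policy, $x_h$ has law $q_{s_h}$ given the latent path, by part 1 of Assumption 2.2. The latent policy attaining $\mu^+(s)$ thus shows that
$$V^+(r_U)\ge\frac{\mu^+(s)\,q_s(U_h)}H\ge\frac{\epsilon_1^3}{HB^2}=2\kappa.\qquad\square$$

### C.5 Establishing part (d): the search step

Let $Q_\ell(x,a)\in[0,1]$ be the expected reward from step $\ell$ onward when the agent takes $a$ at $x$ and then follows $\hat\pi$. Put $V_\ell(x)=Q_\ell(x,\hat\pi_\ell(x))$.

For fixed $\psi$, the mean of $\hat v(\psi)$ is $\int Q_\ell(x,\psi(x))\,d\nu_\ell$. The stopping rule and $\omega\le\alpha/4$ imply that, for every cell $g$ and action $a$,
$$\int_g\bigl(Q_\ell(x,a)-V_\ell(x)\bigr)\,d\nu_\ell\le\alpha.$$
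Taking $g=\mathcal X_s$ with $\nu(s)>0$ gives
$$\mathbb E_{q_s}\bigl[Q_\ell(x,a)-V_\ell(x)\bigr]\le e_s+\frac\alpha{\nu(s)}.\tag{10}$$

Let $\pi$ be a latent policy attaining $V^+(r')$. Let $d(s)\le\mu^+(s)$ be its probability of reaching $s$ with all earlier states frequent. Define
$$v_\ell=\sum_{s\in\mathcal S_\ell}d(s)\,\mathbb E_{q_s}V_\ell,\qquad v_{H+1}=0.$$
Then $v_1$ is the value of $\hat\pi$, and
$$v_\ell+2\eta\ \ge\ \sum_{s\in\mathcal S_\ell}d(s)\,\mathbb E_{q_s}Q_\ell(x,\pi(s))\ \ge\ \sum_{s\in\mathcal S_\ell}d(s)\,\mathbb E_{q_s}r'(x,\pi(s))+v_{\ell+1}.$$
The first inequality follows from (8) and (10). The second uses part 1 of Assumption 2.2, and drops the nonnegative future rewards from rare states $s$. Summing over $\ell$ gives
$$v_1\ge V^+(r')-2H\eta\ge V^+(r')-\kappa.$$
This completes the proof of Claim 4.1. $\square$

## D Proofs for Hypercontractive Emissions

Appendices C.2, C.4 and C.5 use the correlation bound only through Theorem 3.1 and Claim 4.1(b). We prove both again, with new values of $B$ and $t$.

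**Density growth.** Put $\theta=2\rho^2/(1+\rho^2)<1$. Hypercontractivity and interpolation give
$$\|TG\|\le\|G\|_{1+\rho^2}\le\|G\|_1^{1-\theta}\|G\|^\theta.$$
In the notation of Appendix B, Hölder's inequality and (4) yield
$$N_{h+1}\le\Bigl(\sum_{s,a}\|G_{s,a}\|_1\Bigr)^{1-\theta}\Bigl(\sum_{s,a}\|G_{s,a}\|\Bigr)^\theta\le(\sqrt K\,N_h)^\theta.$$
So Theorem 3.1 holds with $B=K^{\rho^2/(1-\rho^2)}$, the fixed point of this recursion. Define $\sigma,k,\kappa,J,\beta,\eta$ from this $B$ as before.

**Mixing.** Take $W=\emptyset$ and $Z=MB/(\eta\beta)$. Let $j$ be the least integer with $\rho^j\le c/Z$, for a constant $c=c(K,\rho)\le1/4$ chosen below. Set
$$t=2j,\qquad C=\frac{4K^t}\beta,\qquad\alpha=\frac\eta{MC},\qquad\xi=\frac\eta{4MC},\qquad\omega=\min\Bigl\{\frac\beta2,\frac\alpha{4M^2}\Bigr\}.$$
The case $\ell\le t$ and the coverage bound are proved as in Appendix C.3.

For accuracy, let $d=\mathbb ED_{s_0}$ and fix a path of latent states and actions. If $d\ge\xi$, the first $j$ backward operators map $D_{s_0}$ to a function whose $L^2$ norm is at most
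$$\|D_{s_0}\|_{1+\rho^{2j}}\le d\,(B/d)^{2\rho^{2j}}\le\Lambda d,\qquad\Lambda:=(B/\xi)^{2\rho^{2j}}.$$
After the next $j$ operators, its distance from the constant $d$ is at most $\rho^j\Lambda d$. If $d<\xi$, its $L^1$ distance from $d$ is at most $2\xi$.

Averaging over paths and summing over $s_0$ gives
$$\nu(s)e_s\le\rho^j\Lambda\,\nu(s)+2\xi\sum_{s_0}P(s\mid s_0).$$
Consequently,
$$\sum_s\mu^+(s)e_s\le M\rho^j\Lambda+2MC\xi=M\rho^j\Lambda+\eta/2.$$

Since $B/\xi=16ZK^{2j}$ and $Z\ge1$,
$$\log\Lambda=2\rho^{2j}\bigl(\log(16Z)+2j\log K\bigr)\le6c^2+4c\,(\log K)\sup_{i\ge1}i\rho^i.$$
Choose $c$ so that the right side is at most $\log2$. Then $M\rho^j\Lambda\le2cM/Z\le\eta/2$, which proves Claim 4.1(b).

Finally, the minimality of $j$ gives
$$K^t\le K^2(Z/c)^{2\log K/\log(1/\rho)}.$$
Substituting this into the batch size of Appendix C.1 proves Theorem 4.2. $\square$

## E Proof of Theorem 5.1

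**The environments satisfy the assumptions.** Block structure and realizability are immediate. Since $w_h/K=\rho^2w_{h+1}\le w_{h+1}$, we have $u_h\in[0,1]$. Also $w_H\ge K^{-(H-1)}$, so $\log N=O(H\log K)$.

Let $\lambda_h$ be the law of a lock that is on with probability $w_h$ and has a uniform key when on. Fix an action $a$, and start a lock from $\lambda_h$. Let $E$ be the event that it is on with key $a$, and $E'$ the event that it is on at the next level. Then
$$E\subseteq E',\qquad\mathbb P(E)=\frac{w_h}K=\rho^2w_{h+1},\qquad\mathbb P(E')=u_h+(1-u_h)\frac{w_h}K=w_{h+1}.$$
So the next state has law $\lambda_{h+1}$, whichever action is taken.

The current state, $\mathbf 1_E$, $\mathbf 1_{E'}$ and the next state form a Markov chain. The maximal correlation of the two states is therefore at most that of the two indicators. Its square is at most
$$\frac{\mathbb P(E)\,(1-\mathbb P(E'))}{\mathbb P(E')\,(1-\mathbb P(E))}\le\rho^2.$$

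In environment $j$, let $q_s$ put lock $j$ in state $s$ and draw the other locks independently from $\lambda_h$. Part 1 of Assumption 2.2 follows. For independent pairs $(z_i,z_i')$, the maximal correlation between $(z_i)_i$ and $(z'_i)_i$ equals the largest maximal correlation of a single pair (Witsenhausen, 1975). This gives part 2.

Always playing the key of lock $j$ keeps that lock on, so $V^*=1$.

**No strategy keeps many locks on.** Fix any rule for choosing actions, possibly randomized and history-dependent. Let $Z_h$ be the expected fraction of locks that are on at level $h$.

Condition on the past and on the set of $m$ locks that are on at level $h$. Their keys are independent and uniform. If $n_a$ of them have key $a$, then
$$\mathbb E\max_an_a\le\frac mK+\Bigl(\sum_a\mathrm{Var}\,n_a\Bigr)^{1/2}\le\frac mK+\sqrt N.$$
Hence
$$Z_{h+1}\le u_h+(1-u_h)\Bigl(\frac{Z_h}K+\frac1{\sqrt N}\Bigr).$$
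Subtracting $w_{h+1}=u_h+(1-u_h)w_h/K$ gives
$$Z_{h+1}-w_{h+1}\le\frac{(Z_h-w_h)_+}K+\frac1{\sqrt N}.$$
Since $Z_1=w_1$ and $K\ge2$, we obtain
$$Z_H\le w_H+2/\sqrt N\le2w_H.\tag{11}$$

**The rewarded lock is hard to find.** Consider a learner that uses $n$ episodes and outputs $\hat\pi$. Run it with the same context dynamics and with all rewards zero. Write $\mathbb P_0$ for the law of this run.

Let $E_j$ be the event that lock $j$ is on at level $H$ in at least one episode. Let $V_j$ denote value in environment $j$. Applying (11) to each episode, and then to $\hat\pi$ with Markov's inequality, gives
$$\frac1N\sum_j\mathbb P_0(E_j)\le2nw_H,\qquad\frac1N\sum_j\mathbb P_0\bigl(V_j(\hat\pi)\ge\tfrac12\bigr)\le4w_H.$$

The run in environment $j$ can be coupled to agree with the zero-reward run unless $E_j$ occurs. So in some environment, the learner succeeds with probability at most $(2n+4)w_H$. For this to be at least $1/2$, we need
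$$n\ge\frac1{4w_H}-2=\frac14(K\rho^2)^{H-1}-2.\qquad\square$$
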